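# Optimal MCC classification with a vanishing minority class: a sharp criterion for consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Matthews Correlation Coefficient (MCC) is intended for imbalanced data, but the known consistency theorem for the optimal MCC classifier holds the class proportion fixed. We fix only the two class-conditional distributions and let the minority proportion $\pi_n\le 1/2$ depend on the sample size. Since the optimal MCC may then tend to zero, we measure the fraction of it that a classifier attains.

We prove a dichotomy. If the likelihood ratio lies in weak $L^2$ of the majority distribution, one penalized plug-in algorithm attains a fraction tending to 1 whenever $n\pi_n\to\infty$. Otherwise, for every sequence $\pi_n\to0$ and every learning rule, there is a pair of distributions with the same ROC curve on which the fraction tends to 0.

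The positive half follows from a finite-sample multiplicative bound that needs no continuity or margin assumption. When the ranking of the instances is known, its threshold-selection term is minimax optimal up to constants, over a stated range of effective sample sizes. We also give an example satisfying the weak $L^2$ condition on which unpenalized maximization of the empirical MCC is inconsistent, even with the exact posterior probability.

## 1 Background

In screening for a rare condition, the positive examples may be numerous and still form a negligible part of the data. The MCC [1] is a common performance metric in such problems. Boughorbel, Jarray and El-Anbari [2] showed that, under a continuity hypothesis (their Assumption A), the MCC is maximized by thresholding the posterior probability, up to a sign. They also proved that a plug-in classifier, with its threshold chosen to maximize the empirical MCC, is consistent for a fixed distribution.

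That theorem does not say what happens when the imbalance grows with the sample. Additive error bounds cannot answer this question. The optimal MCC is often of order $\sqrt\pi$, where $\pi$ is the minority proportion, and then even a constant classifier has vanishing additive regret. We therefore study the ratio of the attained MCC to the optimal MCC. Our main result, Theorem 2, determines the ROC curves for which this ratio can be made to converge to 1 as $\pi\to0$.

### 1.1 Plug-in classifiers for imbalanced learning

Threshold optimality and plug-in consistency for general metrics go back to Koyejo et al. [3] and Narasimhan et al. [4]. Yan et al. [5] obtained rates for Lipschitz metrics under density and margin conditions. Singh and Khim [6] removed the continuity hypothesis by allowing randomized thresholds, and proved additive regret bounds for Lipschitz metrics under a margin condition. Finite-sample bounds are also known for the F-score [7] and for linear-fractional metrics [8], a family that does not contain the MCC.

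The limit $\pi\to0$ was studied for logistic regression by Owen [9]. The two works closest to ours are the following.

- Aghbalou, Portier and Sabourin [10] proved learning bounds for the balanced risk in terms of $n\pi$, with $\pi$ allowed to vanish. That risk is linear in the true and false positive rates. The MCC has a normalization that depends on the classifier, and this is the source of our dichotomy.
- Holzmann and Klar [11] examined the population MCC classifier for fixed class-conditional distributions as $\pi\to0$. Their analysis concerns its threshold and sensitivity, rather than whether it can be learned.

We know of no earlier criterion for learning the optimal MCC in this regime.

Section 2 states the main theorems. Section 3 gives examples and a matching lower bound, and Section 4 concludes. All proofs are in the Supporting information.

## 2 MCC metric for imbalanced data

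### 2.1 MCC definition

Let $\mathcal X$ be a standard Borel space. A problem consists of distributions $P_0\ne P_1$ on $\mathcal X$, the laws of $X$ given $Y=0$ and $Y=1$, and a proportion $\pi=\mathbb P(Y=1)\in(0,1)$. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $V=\pi(1-\pi)$. The norm $\|\cdot\|_1$ refers to the law of $X$.

A classifier is a measurable map $\theta:\mathcal X\to[0,1]$, giving the probability of predicting 1. Define
$$u=P_1\theta,\qquad v=P_0\theta,\qquad J=u-v,\qquad \gamma=\pi u+(1-\pi)v.$$
The confusion matrix has entries $TP=\pi u$, $FN=\pi(1-u)$, $FP=(1-\pi)v$ and $TN=(1-\pi)(1-v)$. Put
$$c=TP\cdot TN-FP\cdot FN=TP-\gamma\pi=VJ=\mathbb E[(\eta-\pi)\theta].$$
The MCC is
$$M(\theta)=M_\pi(\theta)=\frac{c}{\sqrt{V\gamma(1-\gamma)}},$$
with $M=0$ if $\gamma\in\{0,1\}$. Since $|c|\le\min(\gamma,1-\gamma)$, for fixed $\pi$ it is a continuous function of $(u,v)\in[0,1]^2$. Let $M^*_\pi=\sup_\theta M_\pi(\theta)$.

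For a sample size $n$, a level $\alpha\in(0,1)$ and a classifier with $c>0$, define
$$T=TP\cdot TN,\qquad N=\frac{nc^2}{T},\qquad L=\log\frac1\alpha+\log\log\frac{16}{J},\qquad \rho=\sqrt{L/N}.$$
Note that $L\ge1$. From $TP=\pi\gamma+c$ and $TN=(1-\pi)(1-\gamma)+c$ we get $V\gamma(1-\gamma)\le T\le V\gamma(1-\gamma)+c$. Hence
$$c\le T\le V,\qquad \max\Big\{\frac1c,\frac1{M^2}\Big\}\le\frac nN\le\frac1c+\frac1{M^2}. \tag{1}$$
So the *effective sample size* $N$ is within a factor 2 of $n\min\{c,M^2\}$.

### 2.2 Behavior of MCC as the minority class vanishes

The *ROC region* of $(P_0,P_1)$ is the set of points $(v,u)$ attained by classifiers. Its upper boundary is the ROC curve. The region determines $M^*_\pi$ for every $\pi$. It also determines
$$\Lambda=\sup_{\theta:\,J>0}\frac{u-v}{\sqrt{v(1-v)}}\in(0,\infty],$$
where the quotient is $\infty$ if $v=0$.

**Proposition 1.** *We have $M^*_\pi\le\Lambda\sqrt\pi$, and $M^*_\pi/\sqrt\pi\to\Lambda$ as $\pi\to0$. The following conditions are equivalent.*

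1. *$\Lambda<\infty$.*
2. *For some constant $B$, every classifier satisfies $u\le B\sqrt v$.*
3. *$P_1\ll P_0$, and $r=dP_1/dP_0$ lies in weak $L^2(P_0)$, that is, $\sup_{t>0}t^2P_0(r>t)<\infty$.*

### 2.3 Optimal consistent classifier for MCC metric

We first record the form of the optimal classifier, without Assumption A and without the unknown sign.

**Theorem 1 (Optimal classifier).** *For every problem, $M^*_\pi$ is positive and attained. Every maximizer $\theta^*$ equals $\mathbf 1\{\eta>\delta^*\}$ almost surely, where*
$$\delta^*=\frac12\Big(\frac{TP^*}{\gamma^*}+\frac{FN^*}{1-\gamma^*}\Big).$$
*Moreover, $\mathbb P(\eta(X)=\delta^*)=0$.*

This is the threshold of [2], written differently. We regard the theorem as a preliminary. Maximizing the MCC amounts to applying Otsu's criterion [12] to $\eta(X)$, and the absence of mass on the boundary is a classical property of optimal quantizers [13].

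The algorithm below differs from that of [2] in that it discounts thresholds supported by little data, in the spirit of variance penalization [14]. Hats on $c$, $M$ and $\rho$ denote values computed from the empirical confusion matrix on $S_2$.

**Algorithm 1.** The input consists of independent samples $S_1,S_2$ of size $n$ each, and a level $\alpha$.

1. Fit $\hat\eta:\mathcal X\to[0,1]$ on $S_1$. For $\delta\in[0,1]$ let $\theta_\delta=\mathbf 1\{\hat\eta>\delta\}$.
2. For each $\delta$ with $\hat c(\theta_\delta)>0$, compute $\Phi(\delta)=\hat M(\theta_\delta)\,\big(1-1200\,\hat\rho(\theta_\delta)\big)$.
3. Return $\hat\theta=\theta_\delta$ for the smallest maximizer of $\Phi$. If no $\delta$ qualifies, return $\hat\theta=0$.

Steps 2 and 3 require one sort and one pass through $S_2$.

Let $n_+$ be the number of positives in $S_1$. Fix increasingly fine partitions $\mathcal P_k$ of $\mathcal X$ that have at most $2^k$ cells and generate the Borel sets. The *histogram estimate* is the frequency of positives in each cell of $\mathcal P_k$, with $k=\lfloor\frac12\log_2(1+n_+)\rfloor$. It is set to 0 on empty cells.

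**Theorem 2 (Consistency under arbitrary imbalance).** *Fix $P_0\ne P_1$. At stage $n$, a learner receives $2n$ independent examples with class proportion $\pi_n$.*

**(a)** *Suppose $\Lambda<\infty$, $\pi_n\le1/2$ and $n\pi_n\to\infty$. Then Algorithm 1, with the histogram estimate and $\alpha=1/(2+n_+)$, satisfies*
$$M_{\pi_n}(\hat\theta_n)\big/M^*_{\pi_n}\longrightarrow1\quad\text{in probability.}$$
*The same holds with any estimate such that $\|\hat\eta-\eta\|_1/\pi_n\to0$ in probability.*

**(b)** *Suppose $\Lambda=\infty$ and $\pi_n\to0$, however slowly. Take any learning rule on $[0,1]$. It may be randomized, and may know $(\pi_n)$ and the ROC region. Then there is a pair of distributions on $[0,1]$, independent of $n$ and with the same ROC region as $(P_0,P_1)$, on which*
$$\mathbb E\,|M_{\pi_n}(\hat\theta_n)|\big/M^*_{\pi_n}\longrightarrow0 .$$

Thus, when $\pi_n\to0$ and $n\pi_n\to\infty$, one rule can be consistent on all problems with a given ROC curve if and only if $\Lambda<\infty$. The rule in (a) knows neither the curve nor $\pi_n$.

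The condition $n\pi_n\to\infty$ cannot be dropped. Take $dP_1^{\pm}=(1\pm h)\,dP_0$, where $|h|=1/2$ and $P_0h=0$. The MCC of any classifier has opposite signs in these two problems. A sample without positives has the same law in both. So in one of them $M(\hat\theta_n)\le0$ with probability at least $\frac12(1-\pi_n)^{2n}$.

The hypothesis on $\hat\eta$ in (a) holds whenever its excess logarithmic loss $D$ is $o_P(\pi_n)$. Indeed $D\ge\mathbb E(\sqrt{\hat\eta}-\sqrt\eta)^2$, so Cauchy–Schwarz gives $\|\hat\eta-\eta\|_1\le 2\sqrt{\pi D}+D$.

Part (a) rests on the next bound, which holds for every problem, including those with $\Lambda=\infty$.

**Theorem 3 (Finite-sample guarantee).** *Fix a problem, a measurable $\hat\eta:\mathcal X\to[0,1]$ and $\alpha\in(0,1)$. For a classifier $\theta$ with $c(\theta)>0$, put*
$$R(\theta)=\frac{4\,\|\hat\eta-\eta\|_1}{c(\theta)}+8100\,\rho(\theta).$$
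*If $\theta$ is one of the classifiers $\theta_\delta$, the first term may be omitted. With probability at least $1-\alpha$ over $S_2$, Algorithm 1 satisfies*
$$M(\hat\theta)\ge\big(1-R(\theta)\big)\,M(\theta)\qquad\text{for all such }\theta\text{ with }R(\theta)<1 .$$

For a fixed problem, taking $\theta=\theta^*$ gives consistency from $L^1$ convergence of $\hat\eta$, without Assumption A. The numerical constants have not been optimized and are too large for direct practical use.

## 3 Results

### 3.1 Gaussian and separable classes

For two Gaussian distributions with a common nonsingular covariance, $r$ has all moments, so Theorem 2(a) applies.

For $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(0,\sigma^2)$ with $\sigma>1$, the tail $P_0(r>t)$ is of order $t^{-\sigma^2/(\sigma^2-1)}(\log t)^{-1/2}$. Hence $\Lambda<\infty$ exactly when $\sigma^2\le2$. At $\sigma^2=2$ the criterion holds although $r\notin L^2(P_0)$.

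Mutually singular classes have $M^*_\pi=1$ and $\Lambda=\infty$. By Theorem 2(b), for every rule and every $\pi_n\to0$ there is a noiseless problem on which the MCC of the rule tends to 0.

Part (b) concerns all pairs that share an ROC curve. It does not exclude consistency within a restricted model, such as a parametric one.

### 3.2 Failure of the unpenalized threshold

**Proposition 2.** *Let $P_0$ be uniform on $(0,1]$, and let $P_1$ have distribution function $F(t)=\frac12\sqrt t+2\min(t,\frac14)$. Then $\Lambda<\infty$. Take $\pi_n=n^{-2/3}$ and $\hat\eta=\eta$. As in [2], maximize the empirical MCC on $n$ examples over all thresholds and both signs. For all large $n$, with probability at least $1/5$, the resulting classifier has MCC below $M^*_{\pi_n}/2$.*

Algorithm 1 is consistent on this problem by Theorem 2(a).

### 3.3 Optimality of the rate

We now isolate the cost of choosing the threshold. Let $\mathcal C(\pi,N_0)$ be the class of problems with proportion $\pi$ in which $X$ is uniform on $[0,1]$, $\eta$ is nonincreasing, and every optimal classifier has $N\ge N_0$.

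**Theorem 4 (Minimax rate of threshold selection).** *Let $\pi\le1/2$ and $0<N_0\le2^{-15}n\pi$. Put*
$$\varepsilon_0=\sqrt{\frac{\log\log(16n\pi/N_0)}{N_0}} .$$

**(a)** *There is an absolute constant $C$ such that the following holds whenever $C\varepsilon_0<1$. On every problem in $\mathcal C(\pi,N_0)$, Algorithm 1 with $\hat\eta(x)=1-x$ and $\alpha=1/4$ has $1-M(\hat\theta)/M^*_\pi\le C\varepsilon_0$ with probability at least $3/4$.*

**(b)** *For every rule using $n$ examples, there is a problem in $\mathcal C(\pi,N_0)$ on which $1-M(\hat\theta)/M^*_\pi\ge\min(1,\varepsilon_0)/150$ with probability at least $1/3$.*

## 4 Conclusion

When the minority proportion vanishes and the expected number of positives diverges, distribution-free learning of the optimal MCC is decided by the ROC curve near the origin. If the true positive rate is $O(\sqrt v)$ at false positive rate $v$, a penalized plug-in classifier attains the optimum in ratio. If not, no rule can guarantee any positive fraction of it. We leave open the best constants for the penalty, and the optimal rates under smoothness assumptions when $\Lambda=\infty$.

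## Supporting information

### S1 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Concavity gives $\gamma(1-\gamma)\ge(1-\pi)v(1-v)$. Hence
$$|M_\pi(\theta)|\le\sqrt\pi\,\frac{|J|}{\sqrt{v(1-v)}}\qquad(0<v<1). \tag{2}$$
For fixed $\theta$ with $J>0$, the quotient $M_\pi(\theta)/\sqrt\pi$ tends to $J/\sqrt{v(1-v)}$ as $\pi\to0$, also when $v=0$. These two facts prove the first sentence.

Condition 1 gives $u\le(1+\Lambda)\sqrt v$, hence condition 2. Under condition 2, the quotient defining $\Lambda$ is at most $\sqrt2B$ when $v\le1/2$. It is at most 1 when $v>1/2$, since $J\le1-v$. This gives condition 1.

Condition 2 implies $P_1\ll P_0$. Applied to $\mathbf 1\{r>t\}$, it gives $tv\le u\le B\sqrt v$, hence condition 3. Conversely, if $P_0(r>t)\le A/t^2$ for all $t$, then $u\le\int_0^\infty\min(v,A/t^2)\,dt=2\sqrt{Av}$. ∎

Primes will denote quantities attached to a second classifier or confusion matrix.

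**Lemma 1.** *Let $c=c(\theta)>0$. Put $a=c/\gamma$, $b=c/(1-\gamma)$ and*
$$\delta(\theta)=\pi+\frac{a-b}2=\frac12\Big(\frac{TP}\gamma+\frac{FN}{1-\gamma}\Big).$$
*For any classifier $\theta'$ let $H(\theta')=2(a+b)c'-a^2\gamma'-b^2(1-\gamma')$. Then $(a+b)c=VM^2$, and*
$$H(\theta')=VM^2+2(a+b)\,\mathbb E\big[(\eta-\delta(\theta))(\theta'-\theta)\big].$$
*If $H(\theta')>0$, then $c'>0$ and $VM'^2\ge H(\theta')$, with equality only if $\gamma'=\gamma$.*

*Proof.* Since $c'=\mathbb E[(\eta-\pi)\theta']$, we have $H(\theta')=2(a+b)\mathbb E[(\eta-\delta(\theta))\theta']-b^2$. Also $H(\theta)=(a+b)c=VM^2$. This proves the identity.

If $H(\theta')>0$, then $c'>0$, so $0<\gamma'<1$ and
$$VM'^2-H(\theta')=\frac{(c'-a\gamma')^2}{\gamma'}+\frac{(c'-b(1-\gamma'))^2}{1-\gamma'} .$$
The right side vanishes only if $\gamma'=b/(a+b)=\gamma$. ∎

**Proof of Theorem 1.** The classifiers form a weak-* compact subset of $L^\infty$ of the law of $X$, on which $u$ and $v$ are continuous. So $M$ attains its supremum. The supremum is positive because $\mathbf 1\{\eta>\pi\}$ has $c>0$.

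Let $\theta^*$ be a maximizer and $\delta^*=\delta(\theta^*)$. Let $\theta'$ be either $\mathbf 1\{\eta>\delta^*\}$ or $\mathbf 1\{\eta\ge\delta^*\}$. Then $(\eta-\delta^*)(\theta'-\theta^*)\ge0$ pointwise. Lemma 1 and optimality force this product to vanish almost surely, and force $\gamma'=\gamma^*$. The two choices of $\theta'$ thus have the same $\gamma'$, so $\mathbb P(\eta=\delta^*)=0$. It follows that $\theta^*=\theta'$ almost surely. ∎

### S2 Proof of Theorem 3

The first lemma is a relative deviation bound of a classical type (compare [15]). We prove the form that we need.

**Lemma 2.** *Let $F_n$ be the empirical measure of $n$ independent draws from a law $F$ on $\mathbb R$. Let $s>0$ and $0<x\le1$. With probability at least $1-8e^{-nsx^2/9}$,*
$$|F_n(I)-F(I)|\le x\,(F(I)+s)$$
*for all half-lines $I=(-\infty,z]$ and $I=(-\infty,z)$.*

*Proof.* By the quantile transform and passage to left limits, it suffices to treat the uniform empirical distribution function $G_n$.

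The process $W_t=(G_n(t)-t)/(1-t)$ is a martingale. For $t_0\le1/2$, the variable $nW_{t_0}$ is a sum of independent centered terms, each bounded by 1 in absolute value and of variance at most $2t_0$. Doob's inequality with Bernstein's exponential moment bound gives
$$\mathbb P\Big(\sup_{t\le t_0}|G_n(t)-t|>y\Big)\le2\exp\Big(-\frac{ny^2}{4t_0+2y/3}\Big).$$

Put $w=e^{-nsx^2/9}$. We may assume $w\le1/2$. For $i\ge0$, consider the $t\le1/2$ with $2^is\le t+s<2^{i+1}s$, and take $t_0=\min(2^{i+1}s,1/2)$ and $y=2^isx$. The failure probability on this block is at most $2w^{2^i}$. The sum over $i$ is at most $4w$. Reflection gives the same bound for $t\ge1/2$, where $1-t\le t$. ∎

We will use the elementary implication
$$J'\ge J/4\ \Longrightarrow\ L'\le\tfrac32L. \tag{3}$$
It follows from $\log(64/J)\le\frac32\log(16/J)$ and $L\ge1$.

**Lemma 3.** *Let $p,p'$ be confusion matrices, where $p$ has $c>0$. Suppose that $|p_i'-p_i|\le x(p_i+2T)$ for all four entries, and that $\varepsilon:=xT/c\le1/100$. Then $c'>0$, $|M'/M-1|\le25\varepsilon$ and $\rho'\le2\rho$.*

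*Proof.* We have $x\le\varepsilon$. Each of the margins $\pi,1-\pi,\gamma,1-\gamma$ is at least $T$, so each changes by a factor in $[1-5\varepsilon,1+5\varepsilon]$.

Let $p_ip_j$ be $TP\cdot TN$ or $FP\cdot FN$. Then $p_ip_j\le T\le1/4$ and $p_i+p_j\le1$, so
$$|p_i'p_j'-p_ip_j|\le4xT+4x^2T\le5xT .$$
Hence $|c'/c-1|\le10\varepsilon$ and $T'\le1.05\,T$. Therefore
$$\frac{1-10\varepsilon}{(1+5\varepsilon)^2}\le\frac{M'}M\le\frac{1+10\varepsilon}{(1-5\varepsilon)^2},$$
which gives the bound on $M'/M$. Also $J'\ge J/4$, so (3) gives $\rho'^2\le(1.05\cdot1.5/0.81)\rho^2\le4\rho^2$. ∎

**Step 1: a confidence event.** For $j\ge0$ put
$$s_j=2^{-j}V,\qquad \ell_j=\log\frac{32(j+1)(j+2)}\alpha,\qquad x_j=3\sqrt{\frac{\ell_j}{ns_j}} .$$
As $\delta$ varies, each cell of the confusion matrix of $\theta_\delta$ is the probability of a half-line for a single real variable. For $TP$, for example, take the variable equal to $-\hat\eta(X)$ if $Y=1$ and to 2 otherwise. By Lemma 2 and a union bound, with probability at least $1-\alpha$,
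$$|\text{empirical cell}-\text{true cell}|\le x_j\,(\text{true cell}+s_j) \tag{4}$$
for all four cells, all $\delta$, and all $j$ with $x_j\le1$. We work on this event.

We may assume that some $\theta$ has $R(\theta)<1$. By (1), $N\le nV$. Since $\ell_0\le5L(\theta)$, we get $x_0\le3\sqrt5\,\rho(\theta)<1/10$. At $\delta=1$ the two nonzero cells are $\pi$ and $1-\pi$. So (4) with $j=0$ shows that the empirical value of $V$ lies in $[V/2,2V]$.

**Step 2: comparison of true and empirical values.** Let $p,p'$ be the true and empirical confusion matrices of some $\theta_\delta$, *in either order*. We claim that if $p$ has $c>0$ and $\rho\le1/1200$, then
$$c'>0,\qquad|M'/M-1|\le300\rho,\qquad\rho'\le2\rho . \tag{5}$$

In this step $T,J,L$ refer to $p$. Let $j$ be the least index with $s_j\le2T$. By (1) and the end of Step 1, $T\le2V$ and $V/T\le2/J$. It follows that $s_j\ge T/2$ and $2^j\le2/J$. Consequently $j+2\le\log(16/J)/\log2$, and $\ell_j\le7L$. This gives
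$$x_j\le x_jT/c\le3\sqrt{14}\,\rho<1/100 .$$

If $p$ is the true matrix, (4) gives $|p_i'-p_i|\le x_j(p_i+2T)$. If $p$ is the empirical matrix, rearranging (4) gives the same inequality with $x_j/0.99$ in place of $x_j$. In both cases Lemma 3 applies with $\varepsilon\le12\rho$, which proves (5).

**Step 3: a good threshold exists.** Fix $\theta$ with $R(\theta)<1$. Put $\beta=\|\hat\eta-\eta\|_1/c<1/4$ and $\theta'=\theta_{\delta(\theta)}$. Pointwise, $(\hat\eta-\delta(\theta))(\theta'-\theta)\ge0$. Hence
$$\mathbb E[(\eta-\delta(\theta))(\theta'-\theta)]\ge-\beta c .$$
Lemma 1 gives $H(\theta')\ge(1-2\beta)VM^2$. Thus $M'\ge(1-2\beta)M$ and $M'^2\ge M^2/2$. Since $2(a+b)c'\ge H(\theta')$, we also have $c'\ge c/4$. By (1),
$$\frac n{N'}\le\frac4c+\frac2{M^2}\le\frac{6n}N .$$
With (3), this gives $\rho'\le3\rho<1/2700$.

If $\theta$ is itself one of the $\theta_\delta$, the same conclusions hold with $\theta'=\theta$ and $\beta=0$.

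**Step 4: the selected threshold.** Applying (5) to the true matrix of $\theta'$, we see that its penalized score is at least
$$M'(1-300\rho')(1-2400\rho')\ge(1-2\beta)(1-8100\rho)M>0 .$$
So the selected classifier has a positive score, and hence $\hat\rho(\hat\theta)<1/1200$. Applying (5) to its empirical matrix gives
$$M(\hat\theta)\ge\hat M(\hat\theta)\big(1-300\hat\rho(\hat\theta)\big)\ge\max_\delta\Phi(\delta)\ge(1-R(\theta))M(\theta). \qquad∎$$

### S3 Proof of Theorem 2(a)

**Step 1: nearly optimal classifiers with $J$ bounded below.** Fix $\varepsilon\in(0,1)$. Since $\Lambda<\infty$, there is a classifier $\theta_0$ whose quotient in the definition of $\Lambda$ exceeds $(1-\varepsilon/2)\Lambda$. Write $J_0=J(\theta_0)>0$. By Proposition 1 and its proof, there is $\pi_0\in(0,1/2]$ such that
$$M_\pi(\theta_0)\ge(1-\varepsilon)\Lambda\sqrt\pi\ge(1-\varepsilon)M^*_\pi\qquad(\pi\le\pi_0).$$

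For $\pi_0\le\pi\le1/2$ we use an optimal classifier instead. Any classifier with $c>0$ satisfies
$$\frac c{\gamma(1-\gamma)}=\frac{TP}\gamma-\frac{FN}{1-\gamma}\le1,$$
and hence $M^2\le J$. Therefore
$$J(\theta^*)\ge M_\pi(\theta_0)^2\ge4VJ_0^2\ge2\pi_0J_0^2=:j_0 .$$

Since $J_0\ge j_0$, every $\pi\le1/2$ admits a classifier $\theta_\pi$ with $M_\pi(\theta_\pi)\ge(1-\varepsilon)M^*_\pi$ and $J(\theta_\pi)\ge j_0$.

**Step 2: application of Theorem 3.** For this classifier, $c\ge\pi j_0/2$, and (1) gives $N\ge n\pi j_0^2/2$. We have $n_+/(n\pi_n)\to1$ in probability. So $\alpha\to0$ in probability and $L=O_P(\log(n\pi_n))$.

If $\|\hat\eta-\eta\|_1=o_P(\pi_n)$, then $R(\theta_{\pi_n})\to0$ in probability. Theorem 3, applied conditionally on $S_1$, shows that $M(\hat\theta_n)\ge(1-2\varepsilon)M^*_{\pi_n}$ with probability tending to 1. Since $\varepsilon$ is arbitrary, the ratio tends to 1.

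**Step 3: the histogram estimate.** Let $r_k$ be the conditional expectation of $r$ given $\mathcal P_k$ under $P_0$. Martingale convergence gives $r_k\to r$ in $L^1(P_0)$. The cell average of $\eta$ is $\eta_k=\pi r_k/(\pi r_k+1-\pi)$, and
$$(\eta-\eta_k)(\pi r+1-\pi)=\pi(1-\eta_k)(r-r_k).$$
The law of $X$ has density $\pi r+1-\pi$ with respect to $P_0$. Hence
$$\|\eta-\eta_k\|_1\le\pi\,\|r-r_k\|_{L^1(P_0)} .$$

Let $\hat\eta_k$ be the histogram on $\mathcal P_k$ for a deterministic $k$. Consider a cell of mass $q>0$, with average $e$ and sample count $Z$. We have
$$\mathbb E[\mathbf 1\{Z>0\}/Z]\le\frac2{nq},\qquad\mathbb P(Z=0)\le\frac1{nq}.$$
So the mean squared error on this cell is at most $3e/(nq)$. The products $qe$ sum to $\pi$ over the cells, and Cauchy–Schwarz gives
$$\mathbb E\|\hat\eta_k-\eta_k\|_1\le\sqrt{3\cdot2^k\pi/n}.$$

With probability tending to 1, we have $n\pi_n/2\le1+n_+\le2n\pi_n$. The data-dependent $k$ then takes one of at most two deterministic values. Both tend to infinity and satisfy $2^k\le\sqrt{2n\pi_n}$. Applying the two error bounds to both values gives $\|\hat\eta-\eta\|_1=o_P(\pi_n)$. ∎

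### S4 Proof of Theorem 2(b)

We encode the features so that only finitely many digits are usable at each sample size. Choosing the problem at random is the device used in no-free-lunch theorems [16, Chapter 7]. Here the construction must also preserve the ROC region and control a ratio.

We repeatedly use one observation. If two pairs of distributions can each be obtained from the other by a Markov kernel that does not depend on the label, then they have the same ROC region.

**Step 1: digits that carry bounded information.** Embed $\mathcal X$ in $\{0,1\}^{\mathbb N}$ by a Borel injection. Make infinitely many copies of each digit, and flip each copy independently with probability $1/3$. List all the copies in a fixed order as $Z=(Z_1,Z_2,\dots)$. By the law of large numbers, $Z$ determines $X$ almost surely. So the class-conditional laws $Q_0,Q_1$ of $Z$ have the original ROC region.

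Under either law, every value of $(Z_1,\dots,Z_k)$ has probability in $[3^{-k},(2/3)^k]$. The likelihood ratio of these $k$ digits is therefore at most $2^k$, and so is its second moment under $Q_0$. For a classifier that uses only these digits, Cauchy–Schwarz gives $|J|\le2^{k/2}\sqrt{v(1-v)}$. By (2),
$$|M_\pi|\le2^{k/2}\sqrt\pi . \tag{6}$$

By Proposition 1, $A_n:=M^*_{\pi_n}/\sqrt{\pi_n}\to\infty$. Put $k_n=\lfloor\log_2\max(1,A_n)\rfloor$. Then
$$k_n\to\infty,\qquad 2^{k_n/2}/A_n\to0. \tag{7}$$

**Step 2: the encoding.** The function $M_{\pi_n}$ is bounded and uniformly continuous on $[0,1]^2$. So there is $\zeta_n>0$ with the following property. If two random points $(u,v)$ and $(\tilde u,\tilde v)$ satisfy
$$\mathbb E(u-\tilde u)^2\le(8n+1)\zeta_n,\qquad\mathbb E(v-\tilde v)^2\le(8n+1)\zeta_n, \tag{8}$$
then their MCC values differ by at most $2^{-n}M^*_{\pi_n}$ in expected absolute value.

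For each $j$, only finitely many $n$ have $k_n<j$. Choose a positive integer $D_j$ with $D_j\ge2^j/\zeta_n$ for all these $n$. Then
$$\sum_{j>k_n}1/D_j\le\zeta_n\qquad\text{for every }n.$$

A *key* $\kappa$ is a sequence of functions $\kappa_j:\{1,\dots,D_j\}\to\{0,1\}$. For each example, draw $U_j$ uniformly from $\{1,\dots,D_j\}$, independently of everything else, and reveal
$$X^\kappa=\big(U_j,\ Z_j\oplus\kappa_j(U_j)\big)_{j\ge1},$$
where $\oplus$ is addition modulo 2. We identify the range of $X^\kappa$ with a Borel subset of $[0,1]$, by an injection that does not depend on $\kappa$.

For every fixed key, $Z$ can be recovered from $X^\kappa$. So the class-conditional laws of $X^\kappa$ have the original ROC region, and in particular the original values $M^*_\pi$.

**Step 3: the later digits cannot be used.** Let all the values $\kappa_j(i)$ be independent fair bits. Fix $n$ and write $k=k_n$. Let $\mathcal G$ be the $\sigma$-field generated by:

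- the labels and the variables $Z,U$ of the $2n$ training examples;
- the internal randomness of the rule;
- the functions $\kappa_1,\dots,\kappa_k$;
- the values of $\kappa_j$, for $j>k$, at the indices $U_j$ that occur in the training sample.

The output $\hat\theta_n$ is $\mathcal G$-measurable. Given $\mathcal G$, the remaining key bits are independent and fair.

Define a classifier of the first $k$ digits by
$$\tilde\theta_n(z_1,\dots,z_k)=\mathbb E_{U,B}\ \hat\theta_n\Big((U_j,z_j\oplus\kappa_j(U_j))_{j\le k},\ (U_j,B_j)_{j>k}\Big).$$
Here the $U_j$ are fresh uniform indices and the $B_j$ are fresh fair bits. Let $\tilde u,\tilde v$ be its rates under $Q_1,Q_0$. They are $\mathcal G$-measurable. Let $u,v$ be the rates of $\hat\theta_n$ in the problem with key $\kappa$.

Draw a test example from class 1. Except with probability at most $2n\zeta_n$, none of its indices $U_j$ with $j>k$ occurs at position $j$ in the training sample. In that case its encoded bits beyond position $k$ are fair and independent of $\mathcal G$ and of its own $Z$ and $U$. Hence
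$$|\mathbb E[u\mid\mathcal G]-\tilde u|\le2n\zeta_n .$$
Now draw two independent test examples from class 1, and also exclude coincidences between their indices. The same argument gives
$$|\mathbb E[u^2\mid\mathcal G]-\tilde u^2|\le(4n+1)\zeta_n .$$
Expanding the square yields the first inequality of (8). The second follows in the same way from class 0.

**Step 4: one key works for all $n$.** By the choice of $\zeta_n$,
$$\sum_{n\ge1}\frac{\mathbb E\,|M_{\pi_n}(\hat\theta_n)-M_{\pi_n}(\tilde\theta_n)|}{M^*_{\pi_n}}\le1,$$
where the expectations include the random key. So for almost every key, the corresponding series of conditional expectations converges, and its terms tend to 0. By (6) and (7), $|M_{\pi_n}(\tilde\theta_n)|/M^*_{\pi_n}$ is bounded by a deterministic sequence tending to 0. Any such key gives the required pair. ∎

### S5 Proof of Proposition 2

The ratio $r(t)=1/(4\sqrt t)+2\cdot\mathbf 1\{t\le1/4\}$ lies in weak $L^2$, so $\Lambda<\infty$. It is strictly decreasing, so the candidate classifiers are initial intervals and their complements. The complements have $M\le0$.

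Put $\lambda(t)=(F(t)-t)/\sqrt{t(1-t)}$. For $t\le1/4$ this equals $(\frac12+\sqrt t)/\sqrt{1-t}$. For $t\ge1/4$ it is at most $\sqrt{(1-t)/t}$. Thus
$$\lambda(0+)=\tfrac12,\qquad\lambda(1-)=0,\qquad\lambda(\tfrac14)=\tfrac2{\sqrt3},\qquad0\le\lambda\le\sqrt3 .$$
Choose $\tau>0$ so that $\lambda\le0.55$ outside $[\tau,1-\tau]$. By the Glivenko–Cantelli theorem in each class, all candidates with endpoint in $[\tau,1-\tau]$ have $\hat M\le(\sqrt3+o_P(1))\sqrt{\pi_n}$, uniformly.

Let $m=n\pi_n=n^{1/3}$ and $t_n=1/(4m^2)$. The number of positives in $(0,t_n]$ converges in law to a Poisson variable of mean $1/4$. The total number of examples in this interval is $(1+o_P(1))nt_n$, because $nt_n\to\infty$. When the interval contains a positive, it has $\hat c\ge(1-o_P(1))/n$, and therefore
$$\hat M\ge\frac{1-o_P(1)}{n\sqrt{\pi_nt_n}}=(2-o_P(1))\sqrt{\pi_n}.$$

So, with probability at least $1-e^{-1/4}-o(1)>1/5$, the selected endpoint lies outside $[\tau,1-\tau]$. By (2), the true MCC is then at most $0.55\sqrt{\pi_n}$. Since $M^*_{\pi_n}\ge(2/\sqrt3-o(1))\sqrt{\pi_n}$, the claim follows. The argument is unchanged if the empirical MCC uses the true $\pi_n$, as in the formula of [2]. ∎

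### S6 Proof of Theorem 4

**(a)** By Theorem 1, an optimal classifier agrees almost surely with a threshold of $1-x$. By (1), it has $J\ge N_0/(n\pi)$. Apply Theorem 3 with the first term of $R$ omitted.

**(b)** We use geometrically spaced cut points, as in lower bounds for change-point problems [17]. Put
$$\mu=\sqrt{\frac{2N_0}{n\pi}}\le2^{-7},\qquad K=\Big\lfloor\log_2\frac1{8\mu}\Big\rfloor\ge4,\qquad\varepsilon^2=\min\Big\{1,\frac{\log K}{48N_0}\Big\}.$$
We have $\log(16n\pi/N_0)=\log(32/\mu^2)\le(2K+13)\log2\le K^2$. Hence $\varepsilon\ge\min(1,\varepsilon_0)/10$.

**The problems.** Work in $L^2[0,1]$. For a classifier $\theta$, let $h_\theta=(\theta-\gamma)/\sqrt{\gamma(1-\gamma)}$, with $h_\theta=0$ if $\gamma\in\{0,1\}$. Then $\|h_\theta\|\le1$. If $\eta=\pi(1+f)$ with $\int f=0$, then
$$M(\theta)=\sqrt{\pi/(1-\pi)}\,\langle f,h_\theta\rangle .$$

For $1\le k\le K$, let $t_k=1/(1+4^k)$, and let $h_k$ be the function associated with the indicator of $[0,t_k]$. It equals $2^k$ on this interval and $-2^{-k}$ elsewhere. A direct computation gives $\langle h_j,h_k\rangle=2^{-|j-k|}$. Define
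$$g_0=\frac\mu3\Big(h_1+h_K+\sum_{k=1}^Kh_k\Big),\qquad g_k=g_0+\varepsilon\mu h_k\quad(1\le k\le K).$$
Then $\langle g_0,h_j\rangle=\mu$ for every $j$. Also $\|g_0\|_\infty\le\mu2^K\le1/8$ and $\|g_k\|_\infty\le1/4$. Let problem $k$ have $\eta=\pi(1+g_k)$, for $0\le k\le K$.

These posteriors are nonincreasing step functions with jumps at the $t_j$. By Theorem 1, their optimal classifiers are among the intervals $[0,t_j]$. It follows that $\langle g_0,h_\theta\rangle\le\mu$ for every $\theta$. For $k\ge1$, the unique optimum of problem $k$ is $[0,t_k]$, with $\langle g_k,h_k\rangle=\mu(1+\varepsilon)$.

This optimum has $M^2\ge\pi\mu^2$ and $c\ge\pi\mu\,2^{-k-1}\ge\pi\mu^2$. By (1), it has $N\ge n\pi\mu^2/2=N_0$. So problems $1,\dots,K$ belong to $\mathcal C(\pi,N_0)$.

**Reduction to testing.** In problem $k\ge1$, every classifier satisfies
$$1-\frac{M(\theta)}{M^*_\pi}\ge\frac{\varepsilon\,(1-\langle h_k,h_\theta\rangle)}{1+\varepsilon}.$$
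For $j\ne k$ we have $\|h_j+h_k\|\le\sqrt3$. So at most one index satisfies $\langle h_k,h_\theta\rangle>\sqrt3/2$. A learned classifier thus defines an estimate of $k$: take this index if it exists, and an arbitrary index otherwise. Whenever the estimate is wrong, the relative regret is at least $\varepsilon(1-\sqrt3/2)/2\ge\varepsilon/15$.

In problem 0 we have $\eta(1-\eta)\ge\pi/4$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the divergence of the sample law in problem $k$ from that in problem 0 is at most
$$4n\pi\varepsilon^2\mu^2=8N_0\varepsilon^2\le\tfrac16\log K .$$
This also bounds the mutual information $I$ between a uniformly chosen $k\in\{1,\dots,K\}$ and the sample. Fano's inequality states that the average error probability of any estimate of $k$ is at least $1-(I+\log2)/\log K$. Since $K\ge4$, this is at least $1/3$. Hence some problem has relative regret at least $\varepsilon/15\ge\min(1,\varepsilon_0)/150$ with probability at least $1/3$. ∎
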